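\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\title{A Sum-of-Squares Law for Rounding Errors in\\ $V$-Cycles with Pre- and Post-Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the rounding errors made on different levels of a multigrid $V$-cycle accumulate. Let $\kappa_j$ and $\e_j$ be the condition number and unit roundoff on level $j$, and let $T^2=\sum_j\kappa_j\e_j^2$. Consider symmetric positive definite Galerkin hierarchies with uniformly bounded local constants, in which pre- and post-relaxation both satisfy the standard smoothing inequality. For small $T$, rounding then increases the energy convergence factor by only $O(T)$. If either relaxation is omitted, the standard error model allows an increase proportional to $\sum_j\kappa_j^{1/2}\e_j$ instead.

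Two one-dimensional lower bounds show that $T$ is the right quantity. First, for the Poisson problem with exact matrices, correctly rounded vector operations, and $j+q$ bits on level $j$, no fixed $q\ge2$ keeps the one-cycle convergence factor bounded away from~$1$. Second, suppose that the number of bits is nondecreasing and grows at a rate below two per level. Then another hierarchy rounds entrywise to the Poisson hierarchy, and no algorithm given only the rounded matrices and the right-hand side has a factor below $T/\sqrt{T^2+C}$ on both, where $C$ depends only on the growth bound.
\end{abstract}

\section{Introduction and Notation}

We consider a $V$-cycle, started from zero and run in floating-point arithmetic, for
\begin{equation}
Ay=r, \label{ayr}
\end{equation}
where $A\in\R^{n\times n}$ is sparse and symmetric positive definite (SPD). McCormick and Tamstorf \cite{MT} analyzed the two-grid cycle with relaxation both before and after coarsening. They found that rounding perturbs its energy convergence factor by $O(\tau)$, where $\tau=\kappa^{1/2}\e$, $\kappa$ is the condition number, and $\e$ is the unit roundoff. A small fixed $\tau$ therefore suffices for two grids, however fine. In a $V$-cycle, each level has its own $\tau_j$. We ask how these combine, whether the same small value on every level is enough, and whether post-relaxation affects the answer.

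The multilevel theory of McCormick, Benzaken, and Tamstorf \cite{MBT}, on which \cite{MT} relies, adds the contributions of the levels. It assumes that $\tau_j$ grows geometrically with $j$ and sums the resulting series; see also \cite[Theorem 3.2]{TBM}. The progressive-precision rule of \cite{TBM,KMT}, which is one more bit per level for second-order problems, makes $\tau_j$ essentially constant when it is applied inside the cycle. That is the borderline case the assumption excludes. Later work treats approximate coarsest-level solves \cite{VCS} and general smoothers \cite{Vacek}; as far as we know, it does not improve on linear accumulation. The only lower bound known to us is the single-level example in \cite[Remark 4.2]{MBT}.

We show that the governing quantity is
\begin{equation}
T=\Big(\sum_{j=1}^\ell\tau_j^2\Big)^{1/2},\qquad \tau_j=\kappa_j^{1/2}\e_j . \label{T}
\end{equation}
Under the algebraic assumptions below, Theorem~\ref{upper} bounds the effect of rounding by $O(T)$ for small $T$, with no condition on how $\tau_j$ varies. Both relaxations are needed for this (Remark~\ref{both}). For one-dimensional problems, Theorem~\ref{arith} shows that the order $T$ is attained in actual round-to-nearest arithmetic. Theorem~\ref{any} shows that, if the matrices are stored entrywise and the precision is nondecreasing but does not grow too fast, then no other algorithm improves on this order. In that setting a constant $\tau_j$ never gives a uniform contraction, and $j+\gamma\log_2j+O(1)$ bits on level $j$ can give one exactly when $\gamma>\frac12$ (Corollary~\ref{bits}).

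The levels are $j=0,\dots,\ell$, with SPD matrices $A_j\in\R^{n_j\times n_j}$, $A_\ell=A$, and $A_{j-1}=P_j^tA_jP_j$. Level $0$ is treated in infinite precision by a matrix $B_0$ with $\|I-B_0A_0\|_{A_0}\le1$, and it may be empty. Write $\|\cdot\|$ for the Euclidean norm. As in \cite{MT}, the analysis uses the scaling $\|A_j\|=1$, so that $\kappa_j=\|A_j^{-1}\|$. This scaling need not be implemented, because multiplying the quantities on each level by scalars changes no relative error. For a vector $z$ on level $j$, let $\|z\|_A=\|A_j^{1/2}z\|$ and $\|z\|_*=\|A_j^{-1}z\|_A$. Then
\begin{equation}
\|z\|\le\kappa_j^{1/2}\|z\|_A\qquad\text{and}\qquad \|z\|\le\|z\|_*\le\kappa_j^{1/2}\|z\| . \label{norms}
\end{equation}
The convergence factor of a solver that returns $y$ for (\ref{ayr}) is
\[
\rho=\sup_{r\ne0}\frac{\|y-A^{-1}r\|_A}{\|A^{-1}r\|_A}.
\]

Pre- and post-relaxation are $y\leftarrow y+M_j(r-A_jy)$ and $y\leftarrow y+N_j(r-A_jy)$. Our main assumption is the smoothing inequality of algebraic multigrid \cite{RS} for $M_j$ and $N_j^t$: for some $\sigma>0$ and all $j\ge1$,
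\begin{equation}
M_j+M_j^t-M_j^tA_jM_j\succeq\sigma I,\qquad N_j+N_j^t-N_jA_jN_j^t\succeq\sigma I . \label{smooth}
\end{equation}
Richardson's method with weight $\omega\in(0,2)$ has $\sigma=\omega(2-\omega)$. Gauss--Seidel in any order has $\sigma=\min_i(A_j)_{ii}/\||A_j|\|^2$. Repeating a sweep preserves (\ref{smooth}), so $V(\mu,\nu)$-cycles with $\mu,\nu\ge1$ are covered by letting $M_j$ and $N_j$ stand for several sweeps. Finally, let $\eta\ge2$ and $\xi\ge1$ satisfy
\[
\|P_j\|,\ \|M_j\|,\ \|N_j\|\le\eta\qquad\text{and}\qquad\kappa_{j-1}\le\xi^2\kappa_j
\]
on all nonempty levels. We assume no elliptic regularity and no particular rate of coarsening.

Section~\ref{models} gives the error model and Section~\ref{cycle} the algorithm. The upper bound is proved in Section~\ref{theory} and the lower bounds in Section~\ref{lower}. Section~\ref{conclusion} discusses their scope.

\section{Rounding-Error Models}
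\label{models}

Every low-precision step on level $j$ evaluates an expression $K_1z_1+K_2z_2$, possibly with one term absent, in which $\|K_1\|+\|K_2\|\le\eta$. We assume that $\e_j\le1$ and that the computed result is
\begin{equation}
K_1z_1+K_2z_2+\delta,\qquad\|\delta\|\le\alpha\e_j\max(\|z_1\|,\|z_2\|), \label{model}
\end{equation}
with one constant $\alpha$ for all levels. For sums, transfers, and residuals, this follows from the standard estimates in \cite{Higham}, with $\alpha$ determined by the sparsity and by $\||A_j|\|$ and $\||P_j|\|$. For relaxation, it is the assumption made in \cite{MT}.

Rounding the entries of a matrix $K$ perturbs $Kz$ by at most $\e_j\||K|\|\cdot\|z\|$. Thus (\ref{model}) also covers matrices that are only stored to precision $\e_j$. The symbols $A_j$, $P_j$, $M_j$, and $N_j$ always denote the exact matrices.

In Section~\ref{lower}, level $j$ uses binary numbers with $p_j\ge1$ significant bits and unbounded exponents, so $\e_j=2^{-p_j}$. We use three facts about rounding to nearest in this format:
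\begin{itemize}
\item A power of two times an integer of modulus at most $2^{p_j}$ is representable.
\item If $z$ is representable and $|\delta|<\frac12\e_j|z|$, then $z+\delta$ rounds to $z$.
\item If $|z|$ is a power of two and $1-\frac12\e_j<\zeta<1+\e_j$, then $\zeta z$ rounds to $z$.
\end{itemize}

\section{$V$-Cycle}
\label{cycle}

Algorithm~\ref{alg} is the two-grid cycle of \cite{MT}, made recursive and with the opposite sign for residuals. All lines except the recursive call use precision $\e_j$.

\begin{algorithm}[ht]
\caption{$\mathcal V(j,r)$ for $j\ge1$, with $\mathcal V(0,r)=B_0r$}
\label{alg}
\begin{algorithmic}[1]
\State $r\leftarrow r$ \Comment{Round the input}
\State $y_\mu\leftarrow M_jr$ \Comment{Pre-relax}
\State $r_\mu\leftarrow r-A_jy_\mu$
\State $r_c\leftarrow P_j^tr_\mu$ \Comment{Restrict}
\State $d_c\leftarrow\mathcal V(j-1,r_c)$
\State $d\leftarrow P_jd_c$ \Comment{Interpolate}
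\State $y_\nu\leftarrow y_\mu+d$ \Comment{Correct}
\State $r_\nu\leftarrow r-A_jy_\nu$
\State $r_N\leftarrow N_jr_\nu$
\State $y\leftarrow y_\nu+r_N$ \Comment{Post-relax}
\State \Return $y$
\end{algorithmic}
\end{algorithm}

We first collect bounds that hold in infinite precision. Define
\[
R_j=P_j^t(I-A_jM_j),\qquad Q_j=(I-N_jA_j)P_j,\qquad S_j=M_j+N_j-N_jA_jM_j .
\]
Then $r_c=R_jr$ and $y=S_jr+Q_jd_c$, so the exact cycle is multiplication by $B_j=S_j+Q_jB_{j-1}R_j$. Let $\rho^*=\|I-B_\ell A\|_A$. We have
\[
I-B_jA_j=(I-N_jA_j)(I-P_jB_{j-1}P_j^tA_j)(I-M_jA_j).
\]
By (\ref{smooth}), the outer factors have energy norm at most $1$. The middle factor fixes the energy-orthogonal complement of the range of $P_j$, and it maps $P_jz$ to $P_j(I-B_{j-1}A_{j-1})z$. Induction gives $\|I-B_jA_j\|_A\le1$, and hence
\begin{equation}
\|B_jz\|_A\le2\|z\|_* . \label{B}
\end{equation}

The Galerkin condition gives $\|P_j^tz\|_*\le\|z\|_*$. Expanding $\|(I-A_jM_j)z\|_*^2$ and using (\ref{smooth}), we obtain
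\begin{equation}
\|R_jz\|_*^2+\sigma\|z\|^2\le\|z\|_*^2 . \label{down}
\end{equation}
The same inequality holds with $Q_j^t=P_j^t(I-A_jN_j^t)$ in place of $R_j$. For $w$ on level $j-1$ and $g,z$ on level $j$, the Cauchy--Schwarz inequality therefore yields
\[
\langle Q_jw+g,z\rangle\le\|w\|_A\|Q_j^tz\|_*+\|g\|\,\|z\|\le\big(\|w\|_A^2+\sigma^{-1}\|g\|^2\big)^{1/2}\|z\|_* .
\]
Taking the supremum over $z$ shows that
\begin{equation}
\|Q_jw+g\|_A^2\le\|w\|_A^2+\sigma^{-1}\|g\|^2 . \label{up}
\end{equation}
So an error $g$ made after post-relaxation behaves as if it were orthogonal to the error $w$ inherited from the coarser levels. Telescoping inequalities such as (\ref{down}) is a standard device in exact-arithmetic theory (cf.\ \cite{BPWX}). Here we apply it to the rounding errors.

\section{Finite Precision $V$-Cycle Theory}
\label{theory}

The upper bound is stated in terms of
\[
C_0=9\alpha(\eta+\alpha)^8\qquad\text{and}\qquad t=C_0\,\xi\,\sigma^{-1/2}\,T .
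\]
We have not tried to make $C_0$ small. What matters is that it does not involve $\ell$ or the $\kappa_j$.

\begin{thm}\label{upper}
{\bf $V$-Cycle Error Estimate.} Consider a Galerkin hierarchy as in Section~1 that satisfies (\ref{smooth}), with rounding errors that satisfy (\ref{model}). If $t<1$, then the computed result $y$ of $\mathcal V(\ell,r)$ obeys
\[
\|y-B_\ell r\|_A\le\frac{4t}{(1-t)^2}\,\|A^{-1}r\|_A .
\]
In particular, $\rho\le\rho^*+4t/(1-t)^2$.
\end{thm}

\begin{proof}
Let $r_j$ and $y_j$ be the input and output of level $j$ in the finite-precision run, and set $a=\|r\|_*$. We bound the errors made on one level and then follow them down and up the hierarchy.
\begin{itemize}
\item \emph{One level.} Regard $d_c=y_{j-1}$ as given data, and let $Z=\max(\|r_j\|,\|y_{j-1}\|)$. After $k$ low-precision lines, all exact intermediate vectors have norm at most $\eta^kZ$. By (\ref{model}), their errors are at most $e_kZ$, where $e_0=0$ and $e_k=\eta e_{k-1}+\alpha\e_j(\eta^{k-1}+e_{k-1})$. Hence $e_k=(\eta+\alpha\e_j)^k-\eta^k\le C_0\e_j$ for $k\le9$. Lines 1--4 do not involve $d_c$, so for them we may take $Z=\|r_j\|$. Thus
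\begin{align}
r_{j-1}&=R_jr_j+f_j, & \|f_j\|&\le C_0\e_j\|r_j\|, \label{f}\\
y_j&=S_jr_j+Q_jy_{j-1}+g_j, & \|g_j\|&\le C_0\e_j\max(\|r_j\|,\|y_{j-1}\|). \label{g}
\end{align}

\item \emph{Lines 1--4 on all levels.} Let $F=\sum_{j=1}^\ell\|f_j\|_*$ and
\[
X_j=\Big(\|r_j\|_*^2+\sigma\sum_{k>j}\|r_k\|^2\Big)^{1/2}.
\]
From (\ref{f}), the triangle inequality, and (\ref{down}), we have $X_{j-1}\le X_j+\|f_j\|_*$. Since $X_\ell=a$, every $X_j$ is at most $a+F$. From (\ref{norms}), (\ref{f}), and Cauchy--Schwarz,
\[
F\le C_0\xi\sum_{j=1}^\ell\tau_j\|r_j\|\le C_0\xi T\sigma^{-1/2}X_0\le t(a+F).
\]
Therefore
\begin{equation}
F\le\frac{ta}{1-t}\qquad\text{and}\qquad\|r_j\|_*\le\frac{a}{1-t},\quad 0\le j\le\ell. \label{F}
\end{equation}

\item \emph{Lines 6--10 on all levels.} Let $w_j=y_j-B_jr_j$ and $W=\max_j\|w_j\|_A$. Then $w_0=0$, and (\ref{f}) and (\ref{g}) give
\[
w_j=Q_j(w_{j-1}+B_{j-1}f_j)+g_j .
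\]
From (\ref{up}) and (\ref{B}),
\[
\|w_j\|_A^2\le\big(\|w_{j-1}\|_A+2\|f_j\|_*\big)^2+\sigma^{-1}\|g_j\|^2 .
\]
Induction, with the triangle inequality in $\R^2$, now yields
\begin{equation}
\|w_j\|_A\le2\sum_{k\le j}\|f_k\|_*+\Big(\sigma^{-1}\sum_{k\le j}\|g_k\|^2\Big)^{1/2}. \label{w}
\end{equation}

\item \emph{Accumulated error.} From (\ref{B}) and (\ref{F}), $\|y_{j-1}\|_A\le2a/(1-t)+W$. From (\ref{g}), (\ref{norms}), and (\ref{F}), it follows that
\[
\|g_j\|\le C_0\xi\tau_j\Big(\frac{2a}{1-t}+W\Big).
\]
Substituting this and (\ref{F}) into (\ref{w}) gives
\[
W\le\frac{2ta}{1-t}+t\Big(\frac{2a}{1-t}+W\Big).
\]
Hence $\|w_\ell\|_A\le W\le4ta/(1-t)^2$. \qedhere
\end{itemize}
\end{proof}

\begin{rem}\label{both}
Theorem~\ref{upper} fails if either relaxation is dropped. Let $\kappa\ge2\ell$, and let $K$ be the symmetric $2\times2$ matrix with eigenvectors $e_\pm=(1,\pm1)^t$ and respective eigenvalues $1/\kappa$ and $1$. Let $A_j$ be the direct sum of $K$ and the $j\times j$ identity, let $P_j$ append a zero, and let $B_0=K^{-1}$. Use one precision $\e$ throughout and put $\tau=\kappa^{1/2}\e$. Both cycles below are exact solvers in infinite precision. In each, we choose one line and give its first two components relative errors $+\e$ and $-\e$ on every level, as (\ref{model}) permits.

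Without post-relaxation, take $M_j=I$, $N_j=0$, and $A^{-1}r=e_+$, padded with zeros. Perturb line 7. Every $y_\mu$ is a nonnegative multiple of $e_+$, and $y_0=(1-1/\kappa)^\ell e_+$ is at least $\frac12e_+$. The first two components of the result therefore differ by at least $\frac12\big((1+\e)^\ell-(1-\e)^\ell\big)\ge\ell\e$. Since $\|e_-\|_A=\kappa^{1/2}\|e_+\|_A$, we get $\rho\ge\frac12\ell\tau$.

Without pre-relaxation, take $M_j=0$, $N_j=I$, and $r=e_-$. Perturb line 4. The coefficient of $e_+$ in $r_j$ is at least $(\ell-j)\e$. Its coefficient is therefore at least $\kappa\ell\e$ in $y_0$ and at least $(1-1/\kappa)^\ell\kappa\ell\e\ge\frac12\kappa\ell\e$ in $y_\ell$. Again $\rho\ge\frac12\ell\tau$.

With $\tau=2/\ell$, neither one-sided cycle contracts. With $M_j=N_j=I$, Theorem~\ref{upper} gives $\rho=O(\ell^{-1/2})$ for all admissible errors. So post-relaxation, although it adds rounding errors of its own, can reduce their total effect. This remark concerns the model (\ref{model}), whereas the next section concerns actual rounding.
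\end{rem}

\section{Lower Bounds}
\label{lower}

Both lower bounds use the Poisson problem on $(0,1)$, which we write without the scaling of Section~1. Level $j$ has mesh size $h_j=2^{-j}$ and $2^j-1$ interior nodes, so level $0$ is empty. Vectors are identified with piecewise linear functions that vanish at $0$ and $1$. Let $A_j=h_j^{-1}\operatorname{tridiag}(-1,2,-1)$, so that $\|z\|_A^2=\int(z')^2$, and let $P_j$ be linear interpolation. Since $\kappa_j=\cot^2(\pi h_j/2)$,
\begin{equation}
2^{j-1}\le\kappa_j^{1/2}\le\tfrac2\pi\,2^j . \label{kappa}
\end{equation}

Call a node of level $j$ \emph{old} if it belongs to level $j-1$, and \emph{new} otherwise. Pre-relaxation is a Gauss--Seidel sweep over the old nodes and then the new ones, and $N_j=M_j^t$. After pre-relaxation, the residual vanishes at the new nodes, so the error lies in the range of $P_j$. By induction, the exact cycle solves (\ref{ayr}) already in line 7, and $\rho^*=0$. This is the familiar link with cyclic reduction. The same argument applies to any Galerkin hierarchy of SPD tridiagonal matrices $A_j'$ with \emph{ideal interpolation}. By this we mean the matrix $P_j'$ that keeps the values at old nodes and has the weights $-A_j'(x,x\pm h_j)/A_j'(x,x)$ at each new node $x$.

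Both constructions use lacunary sums that are small on every scale but have large energy. Such functions go back to Weierstrass and Takagi; see \cite{Zygmund} for their second differences.

In the first result the matrices are stored exactly, since their nonzero entries are powers of two up to sign. The precision is $p_j=j+q$. By (\ref{kappa}), every $\tau_j$ then lies between $2^{-q-1}$ and $2^{-q}$.

\begin{thm}\label{arith}
{\bf Failure of Constant $\tau_j$.} Apply Algorithm~\ref{alg} to the Poisson hierarchy with $p_j=j+q$, where $q\ge2$ is an integer. Suppose that each line is evaluated exactly and that each component of its result is then rounded to nearest. For all integers $s\ge3$ and $\ell\ge s+10$,
\[
\rho^2\ge(1-2^{2-s})\,\frac{Z}{1+Z},\qquad Z=4^{-q-s-4}(\ell-s-9).
\]
In particular, $\liminf_{\ell\to\infty}\rho\ge1$ for every fixed $q$.
\end{thm}

With $s=3$ and $\ell\ge24$ we have $Z\ge2^{-15}T^2$, so the order $T$ in Theorem~\ref{upper} is attained.

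\begin{proof}
We build a solution $v+w$ for which the descent is exact, while each level of the ascent rounds away its contribution to $w$. Put $\theta=2^{-s}$ and $c=2^{-q-s-4}$.
\begin{itemize}
\item \emph{The right-hand side.} Define $\Phi$ on the dyadic rationals by $\Phi=0$ at the integers and
\[
\Phi(i2^{-k})=c_k\sin(i\pi/2),\qquad i\text{ odd},\ k\ge1 .
\]
Here $c_1=1$, $c_k=0$ for $2\le k\le s+7$, and $c_k=c$ for $k\ge s+8$. (The signs form the paperfolding sequence.) On level $j$, with $h=h_j$, set
\[
r_j(x)=\Phi(x-h)+2\Phi(x)+\Phi(x+h),\qquad\text{that is,}\qquad r_j=(4I-hA_j)\Phi .
\]
The input is $r=r_\ell$. Split $\Phi=\Phi^v+\Phi^w$ and $r_j=r_j^v+r_j^w$, where the superscript $v$ marks the part with $k=1$. Then $|r_j^w|\le4c$, and $r_j^w=0$ for $j\le s+7$. Moreover,
\[
v_j:=A_j^{-1}r_j^v=2\min(x,1-x)-h\,\mathbf 1_{x=1/2}\ \ge\ \min(x,1-x).
\]

\item \emph{Lines 1--4.} For a right-hand side $z$, the vector $M_jz$ equals $\frac h2z(x)$ at old nodes and $\frac h2z(x)+\frac h4(z(x-h)+z(x+h))$ at new nodes. For $N_jz$, old and new are exchanged. Thus both matrices have maximum norm at most $h$. The exact $r_\mu$ vanishes at new nodes, and at an old node it equals
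\[
\tfrac12\big(r_j(x-h)+r_j(x+h)\big)+\tfrac14\big(r_j(x-2h)+2r_j(x)+r_j(x+2h)\big).
\]
At every old node, and at $0$ and $1$, we have $\Phi(x-h)+\Phi(x+h)=0$ and hence $r_j(x)=2\Phi(x)$. Each of the two terms above therefore equals $\frac12r_{j-1}(x)$, so $r_c=r_{j-1}$. The same holds for the two parts of $r_j$ separately. In particular,
\begin{equation}
M_jr_j^v+P_jv_{j-1}=v_j . \label{v}
\end{equation}

No rounding occurs in these lines. For $j\le s+7$, the entries of $r_j$ are $0$, $1$, or $2$, those of $y_\mu$ are multiples of $h/4$ bounded by $2h$, and $p_j\ge3$. For $j\ge s+8$, the entries of $r_j$ are multiples of $c$ bounded by $4$, those of $y_\mu$ are multiples of $ch/4$ bounded by $4h$, and $16/c\le2^{p_j}$. The nonzero entries of $r_\mu$ and $r_c$ are entries of $r_{j-1}$.

\item \emph{Lines 6--10.} The entries of $v_j$ and $P_jv_{j-1}$ are multiples of $h$ in $[0,1]$, so they are representable. By (\ref{v}), the computed $y_j$ equals $v_j$ for $j\le s+7$. Put $\theta_{s+7}=\theta$ and $\theta_j=\theta_{j-1}+3h_j$ for larger $j$, so that $\theta\le\theta_j<2\theta$. We claim that $y_j=v_j$ at all nodes whose distance from the boundary is at least $\theta_j$.

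Assume this for $j-1$. At distance at least $\theta_{j-1}+h$, line 6 returns $P_jv_{j-1}$. By (\ref{v}), line 7 then rounds $v_j+M_jr_j^w$. At these nodes,
\[
|M_jr_j^w|\le4ch=\tfrac14\theta\e_j\le\tfrac14\e_jv_j ,
\]
so $y_\nu=v_j$. At distance at least $\theta_{j-1}+2h$, line 8 returns the representable value $r_j^w$. At distance at least $\theta_{j-1}+3h$, line 9 returns a value of modulus at most $4ch$, so line 10 again rounds to $v_j$. This proves the claim.

\item \emph{The error.} Let $h=h_\ell$, $v=v_\ell$, and $w=A^{-1}r_\ell^w$. By the claim, $y-A^{-1}r=-w$ on $[2\theta,1-2\theta]$. We have $w=4U-h\Phi^w$, where $U=A^{-1}\Phi^w=\sum_{k=s+8}^\ell U_k$. Here $U_k$ is the level-$k$ function that vanishes at old nodes and equals $\frac12h_k\Phi$ at new nodes. The $U_k$ have slopes $\pm c/2$ and are mutually orthogonal in energy. Hence
\[
\|w\|_A^2\ge16\|U\|_A^2-8h\|\Phi^w\|^2\ge4c^2(\ell-s-7)-8c^2=4Z .
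\]
The function $w$ is odd about every multiple of $\theta$. So the interval $[2\theta,1-2\theta]$ carries the fraction $1-4\theta$ of its energy, and $\langle Av,w\rangle=\langle r_\ell^v,w\rangle=0$. Finally, $\|v\|_A^2=\langle r_\ell^v,v\rangle\le4$. It follows that
\[
\rho^2\ge(1-4\theta)\frac{\|w\|_A^2}{4+\|w\|_A^2}\ge(1-4\theta)\frac{Z}{1+Z}.
\]
\end{itemize}
The last assertion follows by letting $\ell\to\infty$ and then $s\to\infty$.
\end{proof}

Theorem~\ref{arith} concerns one cycle of one algorithm. One might hope to do better with more sweeps, a $W$-cycle, or more accurate arithmetic. The next result rules this out when the matrices themselves are stored with $p_j$ bits. It involves
\[
\Gamma=\max_{1\le j\le\ell}\ \sum_{k=1}^j4^{k-j}\frac{\e_k}{\e_j}\ \ge1 .
\]
For uniform precision, $\Gamma\le\frac43$, and for $p_j=j+q$, $\Gamma\le2$. More generally, $\Gamma$ is bounded independently of $\ell$ if $p_j-p_k\le\beta(j-k)+O(1)$ for $k\le j$, with $\beta<2$. Some such restriction is necessary, because a sufficiently accurate $A_\ell$ determines the solution by itself.

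\begin{thm}\label{any}
{\bf Lower Bound for All Algorithms.} Let $\ell\ge3$ and $p_1\le\dots\le p_\ell$, and let $T$ be given by (\ref{T}) for the Poisson hierarchy. There is a Galerkin hierarchy of SPD tridiagonal matrices $A_j'$ with ideal interpolation $P_j'$ that has the following properties, where $A'=A_\ell'$.
\begin{enumerate}
\item[(a)] Rounding the entries of $A_j'$ and $P_j'$ to nearest with $p_j$ bits gives $A_j$ and $P_j$.
\item[(b)] The condition numbers of $A_j'$ and $A_j$ agree to within a factor $1.06$.
\item[(c)] There is an $r\ne0$ such that every $y\in\R^n$ satisfies
\[
\max\left\{\frac{\|y-A^{-1}r\|_A}{\|A^{-1}r\|_A},\ \frac{\|y-(A')^{-1}r\|_{A'}}{\|(A')^{-1}r\|_{A'}}\right\}\ge\frac{T}{\sqrt{T^2+(2600\,\Gamma^2)^2}} .
\]
\end{enumerate}
Thus any deterministic algorithm whose inputs are $r$ and the rounded hierarchy has at least this convergence factor on one of the two problems.
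\end{thm}

\begin{proof}
The second hierarchy discretizes the form $\int\phi^2\big((z/\phi)'\big)^2$, the classical ground-state form of a Schr\"odinger operator, for a function $\phi$ close to $1$.
\begin{itemize}
\item \emph{The function $\phi$.} For $3\le k\le\ell$, let $\chi_k(x)=\sin^2(2^{k-1}\pi x)$ on $[\frac14,\frac34]$ and $\chi_k=0$ elsewhere. Then $0\le\chi_k\le1$, and $\chi_k'$ is Lipschitz with constant $\frac12\pi^24^k$. With $\e_{\ell+1}=0$, put
\[
b_k=\frac{\e_k-\e_{k+1}}{36\,\Gamma}\ge0 .
\]
Let $\psi$ be the level-$\ell$ interpolant of $\sum_{k=3}^\ell b_k\chi_k$, and let $\phi=1+\psi$. Then $1\le\phi\le\frac{73}{72}$.

Fix $j$, write $h=h_j$, and let $\phi_j$ be the level-$j$ interpolant of $\phi$. The level-$j$ interpolation error of $\chi_k$ is at most $\min(1,\frac52 4^{k-j})$, and so is half of its second difference with step $h$. Also,
\[
\frac52\sum_{3\le k\le j}4^{k-j}b_k+\sum_{k>j,\,k\ge3}b_k\le\delta:=\frac{3.5}{36}\,\e_j<\frac{\e_j}{10}.
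\]
The maximum of $|\phi-\phi_j|$ occurs at a node of level $\ell$, and $\phi,\phi_j\ge1$. Hence
\begin{equation}
\Big|\frac{\phi}{\phi_j}-1\Big|\le\delta\quad\text{on }[0,1],\qquad\Big|\frac{\phi(x-h)+\phi(x+h)}{2\phi(x)}-1\Big|\le\delta\quad\text{at level-$j$ nodes}. \label{phi}
\end{equation}

\item \emph{The hierarchy.} Summing over the mesh intervals $J=[x_-,x_+]$ of level $j$, define
\[
z^tA_j'z=\sum_J\omega_J\Big(\frac{z(x_+)}{\phi(x_+)}-\frac{z(x_-)}{\phi(x_-)}\Big)^2,\qquad\omega_J=\Big(\int_J\phi^{-2}\Big)^{-1}.
\]
This matrix is SPD and tridiagonal. Since $1/\omega_J$ is additive over intervals, minimizing the form over the values at new nodes gives the form on level $j-1$. The minimizer is given by ideal interpolation, so $A_{j-1}'=(P_j')^tA_j'P_j'$.

\item \emph{Part (a).} Because $\phi_j$ is linear on $J$, we have $\int_J\phi_j^{-2}=h/(\phi(x_-)\phi(x_+))$. From (\ref{phi}),
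\[
\omega_J=\zeta_J\,\frac{\phi(x_-)\phi(x_+)}{h},\qquad(1-\delta)^2\le\zeta_J\le(1+\delta)^2,
\]
and $\zeta_J=1$ when $j=\ell$. The off-diagonal entries of $A_j'$ are $-\zeta_J/h$. The diagonal entry at a node $x$ between the intervals $J_-$ and $J_+$ is
\[
\frac{\zeta_{J_-}\phi(x-h)+\zeta_{J_+}\phi(x+h)}{h\,\phi(x)} .
\]
By (\ref{phi}), this is $2/h$ times a factor between $(1-\delta)^3$ and $(1+\delta)^3$. So each nonzero entry of $A_j'$ and $P_j'$ is the corresponding Poisson entry times a factor between $(1-\delta)^5$ and $(1-\delta)^{-5}$. Since $5\delta<\frac12\e_j$, this factor lies strictly between $1-\frac12\e_j$ and $1+\e_j$. The Poisson entries are powers of two up to sign, and (a) follows.

\item \emph{Part (b).} We have $1\le h\omega_J\le(\frac{73}{72})^2$ and $\frac{72}{73}\|z\|\le\|z/\phi\|\le\|z\|$. The extreme eigenvalues of $A_j'$ are therefore within a factor $(\frac{73}{72})^2$ of those of $A_j$, and $(\frac{73}{72})^4<1.06$.

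\item \emph{The energy $\Psi=\|\psi\|_A$.} From now on, $h=h_\ell$. Across a mesh interval in $[\frac14,\frac34]$ with midpoint $x$, the increment of $\chi_k$ is $\sin(2^{k-1}\pi h)\sin(2^k\pi x)$. The first factor is at least $2^kh$. On the $2^{\ell-1}$ midpoints, the functions $\sin(2^k\pi x)$, $3\le k\le\ell$, are orthogonal and have mean square at least $\frac12$. Hence $\Psi^2\ge\frac14\sum_k4^kb_k^2$.

Let $E^2=\sum_{k=3}^\ell4^k\e_k^2$. Since $\sum_{k=3}^\ell4^k\e_{k+1}^2\le\frac14E^2$, the triangle inequality gives $\Psi\ge E/(144\,\Gamma)$. The definition of $\Gamma$ gives $2\e_1+4\e_2\le32\,\Gamma\e_3\le4\,\Gamma E$, so $T\le\frac{10}\pi\Gamma E$ by (\ref{kappa}). Therefore
\begin{equation}
\Psi\ge\frac{T}{459\,\Gamma^2}. \label{Psi}
\end{equation}

\item \emph{Comparison of $A$ and $A'$.} Let $u(x)=\min(1,4x,4-4x)$ and $z=u+\beta\psi$ for $\beta\in\R$. Outside $[\frac14,\frac34]$ we have $\phi=1$ and $z=u$. On a mesh interval inside it,
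\[
z(x_+)\phi(x_-)-z(x_-)\phi(x_+)=(\beta-1)\big(\psi(x_+)-\psi(x_-)\big).
\]
Since $\zeta_J=1$ on level $\ell$, it follows that
\begin{equation}
\|z\|_A^2=8+\beta^2\Psi^2,\qquad\|z\|_{A'}^2=8+(\beta-1)^2\tilde\Psi^2, \label{shear}
\end{equation}
where $\frac{72}{73}\Psi\le\tilde\Psi\le\Psi$. Define $m>1$ by $m-m^{-1}=\Psi/\sqrt8$, and take $\beta=\sqrt8\,m/\Psi$. Then
\[
\frac{\|z\|_A^2}{\|z\|_{A'}^2}\ge\frac{1+m^2}{1+m^{-2}}=m^2 .
\]
So there is a $v\ne0$ with $Av=\lambda A'v$ and $\lambda\ge m^2$.

\item \emph{Part (c).} Take $r=Av$, so that the two solutions are $v$ and $\lambda v$. Write $y=\gamma v+y_\perp$, where $y_\perp$ is orthogonal to $v$ with respect to $A$, and hence also with respect to $A'$. The two relative errors are at least $|\gamma-1|$ and $|\gamma/\lambda-1|$. Since $\lambda-1\le|\gamma-1|+\lambda|\gamma/\lambda-1|$, the larger of them is at least
\[
\frac{\lambda-1}{\lambda+1}\ge\frac{m-m^{-1}}{m+m^{-1}}=\frac{\Psi}{\sqrt{\Psi^2+32}} .
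\]
Part (c) now follows from (\ref{Psi}). \qedhere
\end{itemize}
\end{proof}

\begin{rem}\label{diverge}
For large $T$, this loss of information also causes true divergence. Taking $\beta=0$ in (\ref{shear}) shows that $A^{-1}A'$ has an eigenvalue of at least $1+\Psi^2/9$. If the $V$-cycle is run in exact arithmetic on the rounded hierarchy, it returns $A^{-1}r$. Iterative refinement for $A'$, with this inner solver and exact residuals, then has the error propagation matrix $I-A^{-1}A'$. By (\ref{Psi}), its spectral radius exceeds $1$ once $T>1400\,\Gamma^2$.

Nor can a uniform preconditioner be built from the rounded data. The matrix $A^{-1}A'$ also has an eigenvalue of at most $m^{-2}$, and $m^2\ge1+\Psi^2/8$. For any SPD matrix $B$, the spectral condition numbers of $BA$ and $BA'$ therefore have a product of at least $(1+\Psi^2/9)^2$. With $p_j=j+q$, one of them is at least a constant times $4^{-q}\log n$.
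\end{rem}

To compare the upper and lower bounds, let $\mathcal H$ be the class of all Galerkin hierarchies on these grids, for all $\ell$, with the following properties. The matrices are SPD and tridiagonal, interpolation is ideal, and on every level the three diagonals and the condition number are within a factor $2$ of their Poisson values. A member of $\mathcal H$ is stored by rounding the entries of $A_j'$ and $P_j'$ to nearest.

\begin{cor}\label{bits}
{\bf Bits per Level.} Let $p_1\le p_2\le\cdots$ be such that $\Gamma$ is bounded independently of $\ell$.
\begin{enumerate}
\item[(i)] If $\sum_j4^{j-p_j}<\infty$, then there is an integer $q\ge0$ such that the Gauss--Seidel $V(1,1)$-cycle, with $p_j+q$ bits on level $j$ for both storage and arithmetic, has $\rho\le\frac12$ on all of $\mathcal H$.
\item[(ii)] If $\sum_j4^{j-p_j}=\infty$, then for every integer $q\ge0$, every deterministic algorithm given only $r$ and the hierarchy stored with $p_j+q$ bits has $\sup_{\mathcal H}\rho\ge1$.
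\end{enumerate}
In particular, for $p_j=j+\lceil\gamma\log_2j\rceil$ with $\gamma\ge0$, case (i) holds exactly when $\gamma>\frac12$.
\end{cor}

\begin{proof}
On $\mathcal H$ we have $\rho^*=0$. The bounds on the entries and condition numbers make $\eta$, $\xi$, and $\sigma^{-1}$ uniformly bounded. The two-color sweep is the sparse matrix $D^{-1}-D^{-1}LD^{-1}$, where $D$ is the diagonal of $A_j'$ and $L$ couples new nodes to old ones. Using rounded entries in it therefore satisfies (\ref{model}) with a uniform $\alpha$. By (\ref{kappa}), $T^2$ is within a constant factor of $4^{-q}\sum_{j\le\ell}4^{j-p_j}$, so Theorem~\ref{upper} gives (i). Both hierarchies in Theorem~\ref{any} belong to $\mathcal H$, and $\Gamma$ does not depend on $q$, which gives (ii). For the last statement, $\Gamma$ is bounded and $4^{j-p_j}$ is within a factor $4$ of $j^{-2\gamma}$.
\end{proof}

\section{Conclusion}
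\label{conclusion}

When both relaxations satisfy the smoothing inequality, the two-grid parameter $\tau$ of \cite{MT} extends to $V$-cycles as the Euclidean norm of $(\tau_1,\dots,\tau_\ell)$. The geometric growth of $\tau_j$ assumed in \cite{MBT} can then be replaced by smallness of this norm, but not by smallness of $\max_j\tau_j$. The iterative-refinement estimate \cite[Theorem 4.1]{MBT} uses the inner solver only through $\rho$, so Theorem~\ref{upper} can be inserted in it directly. On the class $\mathcal H$, for small $T$ and nondecreasing precision with bounded $\Gamma$, the $V(1,1)$-cycle has a worst-case factor within a constant of the best that any algorithm can obtain from the stored hierarchy.

The lower bounds have limits. They are proved in one dimension, which is enough to show that a general theory cannot be improved. Theorem~\ref{any} concerns entrywise storage, so it does not restrict other representations (cf.\ \cite{Bauer}) or outer iterations with access to an accurate matrix. The obstruction also grows only like $\sqrt\ell$, and our constants are far from sharp, so we do not claim that it causes failures at present problem sizes. Finally, it is inexpensive to avoid when $\ell$ is known in advance. For the model problem, the choice $p_j=j+q+\lceil\log_2(\ell-j+1)\rceil$ keeps $T=O(2^{-q})$ and costs only $O(n)$ bits more than $p_j=j+q$.

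\end{document}
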